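\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{statement}[theorem]{Statement}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\inn}{\mathrm{in}}

\title{On sum of squares certificates for odd powers of the Bessis-Moussa-Villani coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For all even $m \geq r$ and every $n$, we prove that some odd power of the coefficient of $t^r$ in $\tr((A+tB)^m)$ is a sum of squares of polynomials, with rational coefficients, in the entries of the $n \times n$ symmetric matrices $A$ and $B$. When $A=XX^T$ and $B=YY^T$, the same holds for all $m \geq r$ in the entries of $X$ and $Y$. The exponent depends on $(m,r,n)$ and in general cannot be chosen independently of $n$. The proof uses Hein\"avaara's theorem that these coefficients are non-negative.
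\end{abstract}

\section{Introduction}

The following statement originates in the 1975 work of Bessis, Moussa, and Villani (see~\cite{BMV}) on quantum statistical mechanics:
\begin{statement}\label{statement:bmv}
If $A$ is Hermitian and $B$ is positive semidefinite, then $\tr(\exp(A-tB))$, as a function of $t$, is the Laplace transform of a positive measure on $[0,\infty)$.
\end{statement}
It is now a theorem of Stahl (see~\cite{Stahl}). Write $S_{m,r}(A,B)$ for the coefficient of $t^r$ in $(A+tB)^m$, and put $F_{m,r}(A,B)=\tr S_{m,r}(A,B)$. Lieb and Seiringer (see~\cite{LiebSeiringer}) showed that Statement~\ref{statement:bmv} is equivalent to a family of polynomial inequalities:
\begin{statement}\label{statement:LS}
If $A$ and $B$ are positive semidefinite, then $F_{m,r}(A,B) \geq 0$ for all $m \geq r \geq 0$.
\end{statement}

This started a search for algebraic certificates. H\"agele (see~\cite{Haegele}), Klep and Schweighofer (see~\cite{KS}), and Burgdorf (see~\cite{Burgdorf}) wrote $S_{m,r}(X^2,Y^2)$, for various $(m,r)$, as a sum of Hermitian squares and commutators in non-commuting variables. Together with Hillar's descent theorem (see~\cite{Hillar}), this settled $m \leq 13$ and $r \leq 4$. However, certificates of this kind do not exist for most pairs $(m,r)$ (see~\cite{Cafuta, Collins, Landweber}). In~\cite{Collins}, Collins, Dykema, and Torres-Ayala asked about the following variant:
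\begin{statement}\label{statement:CDTA}
If $A$ and $B$ are Hermitian and $m \geq r \geq 0$ are even, then $F_{m,r}(A,B) \geq 0$.
\end{statement}
Hein\"avaara's tracial joint spectral measures (see~\cite{Heinavaara}) show that this is true as well. P\u{a}unescu, R\u{a}dulescu, and Thom (see~\cite{PRT}) recently extended Statement~\ref{statement:LS} to finite von Neumann algebras. These proofs, like Stahl's, are analytic and do not produce polynomial identities.

Kim, Miller, and Zinnel (see~\cite{KMZ}) proposed looking for sums of squares in the commuting \emph{entries} of real symmetric $n \times n$ matrices $A$ and $B$. They found such certificates for $(m,r)=(4,2)$, and for $(m,r)=(8,4)$ when $n \leq 5$ and $A$ is diagonal. Green and Kim (see~\cite{GreenKim}) treated $(m,r)=(6,2)$. In Theorem~\ref{theorem:main}, we prove that this approach succeeds for \emph{all} even $m \geq r$ and \emph{all} $n$, provided that $F_{m,r}$ is first raised to a suitable odd power. Corollary~\ref{corollary:psd} does the same for Statement~\ref{statement:LS}, with no parity condition. Theorem~\ref{theorem:exponent} shows that the power cannot in general be omitted, or even bounded independently of $n$.

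Writing an odd power as a sum of squares proves non-negativity without denominators, but many non-negative polynomials have no such certificate. Stengle gave an example in~\cite{Stengle}. Blekherman, Kozhasov, and Reznick (see~\cite{BKR}) call these polynomials \emph{stubborn}, and show that the Motzkin and Robinson forms are among them (see also~\cite{Stubborn}). By a theorem of Scheiderer (see~\cite{Scheiderer}), a strictly positive form is never stubborn. That theorem does not apply to $F_{m,r}$, which for $0<r<m$ vanishes whenever $AB=0$. Our main work is to construct, from lattice paths, a finitely generated subring of the polynomial ring in which $F_{m,r}$ becomes strictly positive. The last step then follows Scheiderer's idea of reducing to Schm\"udgen's theorem.

\section{Background and Summary of Results}\label{section:background}

Unless we say otherwise, $m$ and $r$ are even, and
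\[ p=\frac{m-r}{2}, \qquad q=\frac{r}{2}, \qquad d=p+q=\frac m2, \qquad F=F_{m,r}. \]
The adjoint of $Z$ is $Z^\dagger$, and $\|Z\|^2=\tr(ZZ^\dagger)$.

Draw a word with $p$ letters $A$ and $q$ letters $B$ as a lattice path from $(0,0)$ to $(p,q)$, with $A$ going east and $B$ going north. Call two words equivalent if their paths have the same set of unit edges meeting the straight segment from $(0,0)$ to $(p,q)$. Let $Z_1,\dots,Z_s$ be the sums of the words in the equivalence classes, and put
\[ U=\|Z_1\|^2+\dots+\|Z_s\|^2. \]
This is an explicit sum of squares of degree $m$ in the entries of $A$ and $B$. Section~\ref{section:main} is devoted to our main result:

\begin{theorem}\label{theorem:main}
Let $m \geq r \geq 0$ be even, and let $A$ and $B$ be $n \times n$ real symmetric matrices with variable entries. For every $k$ that is sufficiently large in terms of $(m,r,n)$, there are polynomials $g_1,\dots,g_N$ in these entries, with rational coefficients, such that
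\begin{equation}\label{equation:main}
F_{m,r}(A,B)^{2k+1}=g_1^2+\dots+g_N^2.
\end{equation}
For all sufficiently large $k$, the product $U^kF_{m,r}$ is also a sum of squares with rational coefficients. Moreover, $cU \leq F_{m,r} \leq CU$ for constants $0<c \leq C$ depending on $(m,r,n)$.
\end{theorem}

In Section~\ref{section:remarks}, we deduce the version for Statement~\ref{statement:LS}:

\begin{corollary}\label{corollary:psd}
Let $m \geq r \geq 0$ be arbitrary integers, and let $X$ and $Y$ be $n \times n$ real matrices with variable entries. Every sufficiently large odd power of $F_{m,r}(XX^T,YY^T)$ is a sum of squares of polynomials in these entries, with rational coefficients.
\end{corollary}

In Section~\ref{section:exponent}, we prove a complement:

\begin{theorem}\label{theorem:exponent}
Let $m \geq r \geq 0$ be even, and suppose that $S_{m,r}(A,B)$ is not a sum of Hermitian squares and commutators in $\mathbb{R}\langle A,B\rangle$. Then the least odd $k$ for which $F_{m,r}^k$ is a sum of squares in the entries of $n \times n$ symmetric matrices tends to infinity with $n$.
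\end{theorem}
By~\cite{Collins}, the hypothesis holds for $(m,r)=(8,4)$ and whenever $6 \leq r \leq m-10$. When it fails, the exponent $1$ works for every $n$.

We rely on three known results. The first is Theorem~1.4 of~\cite{Heinavaara}, applied to even powers.

\begin{theorem}[Hein\"avaara]\label{theorem:H}
For Hermitian matrices $A$ and $B$, there is a positive measure $\mu$ on $\mathbb{R}^2$ such that $\tr((xA+yB)^k)=k(k+1)\int(ax+by)^k\,d\mu(a,b)$ for all real $x,y$ and all even $k \geq 2$.
\end{theorem}
Thus, for $p,q \geq 1$, the number $F(A,B)$ is a positive multiple of $\int a^{2p}b^{2q}\,d\mu$. If it vanishes, then $ab=0$ almost everywhere, so $F_{4,2}(A,B)=0$. Since $F_{4,2}=4\|AB\|^2+2\tr((AB)^2) \geq 2\|AB\|^2$, we obtain
\begin{equation}\label{equation:H}
F(A,B) \geq 0, \quad\text{with equality only if } AB=0.
\end{equation}

\begin{theorem}[Le Bruyn and Procesi, \cite{LP}]\label{theorem:LP}
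In characteristic zero, consider the representations of a finite quiver with a fixed dimension vector. The ring of polynomial functions invariant under change of basis at every vertex is generated by the traces of closed paths.
\end{theorem}

A \emph{real point} of a commutative $\mathbb{Q}$-algebra is a homomorphism to $\mathbb{R}$. The third result is Schm\"udgen's theorem (see~\cite{Schmuedgen}) for a set defined by equations, in the rational form given by Powers (see~\cite{Powers}).

\begin{theorem}\label{theorem:S}
If the real points of a finitely generated commutative $\mathbb{Q}$-algebra form a compact set, then every element that is positive at all of them is a sum of squares in the algebra.
\end{theorem}

\section{Proof of Theorem~\ref{theorem:main}}\label{section:main}

If $pq=0$, then $F=U$ and there is nothing to prove. We assume $p,q \geq 1$.

In Section~\ref{section:definitions}, we cut words into pieces at the diagonal, as in the Wiener-Hopf decomposition of a random walk, and organize the pieces in a quiver. Section~\ref{section:examples} gives examples, and Section~\ref{section:counting} expresses $F$ in terms of the pieces. In Section~\ref{section:positivity}, we show that $F$ is positive on every non-trivial system of pieces that has the necessary symmetries, whether or not it comes from a pair $(A,B)$. Section~\ref{section:relevance} turns this into~\eqref{equation:main}.

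\subsection{Definitions of relevant walks and quivers}\label{section:definitions}

A \emph{walk} is a word in $A$ and $B$ together with an integer starting height. A letter $A$ is a step of $+q$, and a letter $B$ is a step of $-p$. Each step takes unit time, and the height is interpolated linearly. We write $a_i$ for an $A$-step whose upper end has height $i$, and $b_j$ for a $B$-step whose upper end has height $j$. The steps crossing height $\frac12$ are $a_1,\dots,a_q,b_1,\dots,b_p$. Those crossing $-\frac12$ are $a_0,\dots,a_{q-1},b_0,\dots,b_{p-1}$.

Let $h=\pm\frac12$. An \emph{upper passage at $h$} is a walk whose first step crosses $h$ upward, whose last step crosses $h$ downward, and which does not cross $h$ otherwise. A \emph{lower passage} is defined with the directions exchanged. The \emph{type} of a passage consists of its first step, its last step, and its number of steps. A passage is \emph{short} if it has at most $d$ steps, and \emph{long} otherwise. Its \emph{span} is the time between its first and last moments at height $0$. Given the first and last steps, the span and the number of steps determine each other.

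Upper passages at $\frac12$ and lower passages at $-\frac12$ are called \emph{prime}. The other two kinds are called \emph{compound}. Take a compound passage, discard its first step if that step ends at height $0$, and discard its last step if that step starts at height $0$. Cutting the rest at its visits to $0$ gives a possibly empty sequence of prime passages, all upper or all lower.

\begin{lemma}\label{lemma:span}
A prime passage is short exactly when its span is at most $d$. A compound passage is short exactly when its span is less than $d$. If a passage has span $d$, then its first and last moments at height $0$ are endpoints of steps.
\end{lemma}
\begin{proof}
Suppose the passage has $x$ letters $A$, $y$ letters $B$, and span $\delta$. The part between its first and last zeros omits a fraction $\epsilon$ of one $A$-step and a fraction $\epsilon'$ of one $B$-step. These fractions lie in $[0,1)$ for a prime passage and in $(0,1]$ for a compound one. We have $(x-\epsilon)/p=(y-\epsilon')/q=\delta/d$. Hence each of the conditions $x \leq p$ and $y \leq q$ is equivalent to $\delta \leq d$ in the prime case, and to $\delta<d$ in the compound case. If $\delta=d$, then $\epsilon$ and $\epsilon'$ are integers.
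\end{proof}

We use two quivers. In both, an arrow is a type of passage, and it leads from the first step to the last step.
\begin{itemize}
\item The quiver $\Lambda$ has vertices $a_1,\dots,a_q,b_1,\dots,b_p$. Its arrows are the types of short passages at $\frac12$. By lowering all heights by $1$, we may also read them as the types of short passages at $-\frac12$.
\item The quiver $\Gamma$ has a vertex $o$ and the \emph{inner} vertices $a_1,\dots,a_{q-1},b_1,\dots,b_{p-1}$. In $\Gamma$, the four steps $a_0,a_q,b_0,b_p$, which have an end at height $0$, all stand for $o$. The arrows are the types of short prime passages.
\end{itemize}
Arrows are called upper or lower according to their passages. The span of a path in $\Gamma$ is the sum of the spans of its arrows. An \emph{$o$-path} is a path of positive length from $o$ to $o$. By Lemma~\ref{lemma:span}, every arrow of $\Gamma$ with an inner endpoint has span less than $d$.

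Reversing time and reflecting heights about $0$ gives an involution $*$ of $\Gamma$. It reverses paths, exchanges upper and lower arrows, and satisfies $a_i^*=a_{q-i}$ and $b_j^*=b_{p-j}$. Reflecting about $\frac12$ instead gives an involution of $\Lambda$, with $a_i^*=a_{q+1-i}$ and $b_j^*=b_{p+1-j}$.

All representations are complex and finite-dimensional. Linear maps act on row vectors, so they compose from left to right. The \emph{character} of a representation $M$ is the function $\chi_M(P)=\tr M(P)$ on closed paths of positive length.

Let $M$ be a representation of $\Gamma$. Let $u$ be $o$ or some $a_i$, and let $v$ be $o$ or some $b_j$. The \emph{upper sum} from $u$ to $v$ of span $\delta$ is the sum of $M(P)$ over all paths $P$ from $u$ to $v$ that have span $\delta$ and use only upper arrows. All intermediate vertices of such a path equal $o$. The upper sum from $o$ to $o$ of span $0$ is the identity. \emph{Lower sums} are defined symmetrically. We write $D=D(M)$ and $D'=D'(M)$ for the upper and lower sums from $o$ to $o$ of span $d$.

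A type of compound passage acts on $M$ by the upper or lower sum with the same endpoints and span. This gives two representations of $\Lambda$:
\begin{itemize}
\item $M^+$ has the spaces $M^+(a_i)=M(a_i)$ and $M^+(b_j)=M(b_j)$, and its arrows are read as types at $\frac12$. By Lemma~\ref{lemma:span}, its maps are the upper arrows of $M$ and the lower sums of span less than $d$.
\item $M^-$ has the spaces $M^-(a_i)=M(a_{i-1})$ and $M^-(b_j)=M(b_{j-1})$, and its arrows are read as types at $-\frac12$. Its maps are the lower arrows of $M$ and the upper sums of span less than $d$.
\end{itemize}
The characters of $M^+$ and $M^-$ depend only on $\chi_M$.

Finally, two $n \times n$ matrices $A$ and $B$ define a representation $M_{A,B}$ of $\Gamma$ with $\mathbb{C}^n$ at each vertex. An arrow acts by the sum of the words of all passages of that type, with the first letter deleted unless the arrow starts at $o$.

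A path in $\Gamma$ describes a set of walks: consecutive passages share a step at an inner vertex, and are joined end to end at $o$. Our convention counts each letter once. So for an $o$-path $P$, the matrix $M_{A,B}(P)$ is the sum of the words of these walks, and its degree is the span of $P$. In particular, the $o$-paths of span $d$ give exactly $Z_1,\dots,Z_s$. Likewise, the character of a closed path is the sum of the traces of the cyclic words that it describes. The same holds for closed paths of $\Lambda$, whether they are read at $\frac12$ or at $-\frac12$. Since the two readings describe the same words,
\begin{equation}\label{equation:shift}
\chi_{M^+}=\chi_{M^-}
\end{equation}
holds for $M=M_{A,B}$.

\subsection{Examples of relevant walks and quivers}\label{section:examples}

Let $(m,r)=(6,2)$, so that $A$ is a step of $+1$ and $B$ is a step of $-2$. Then $\Gamma$ has the vertices $o$ and $b_1$ and the following arrows:
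\[
\begin{array}{c|c|c|c}
\text{kind} & \text{heights} & \text{arrow} & \text{matrix in } M_{A,B} \\ \hline
\text{upper} & 0,1,-1 & o \to b_1 & AB \\
\text{upper} & 0,1,2,0 & o \to o & A^2B \\
\text{lower} & 1,-1,0 & b_1 \to o & A \\
\text{lower} & 0,-2,-1,0 & o \to o & BA^2
\end{array}
\]
The $o$-paths of span $3$ give $Z_1=A^2B=D$, $Z_2=ABA$, and $Z_3=BA^2=D'$. Equation~\eqref{equation:shift} says that each word in the pair $(Z_1,Z_2)$ has the same trace as the corresponding word in $(Z_2,Z_3)$. Here
\[ F=6\tr(DD')+6\tr(Z_1Z_2)+3\tr(Z_1^2), \]
which illustrates both lemmas of the next section.

For $(m,r)=(12,6)$, the $20$ words of $S_{6,3}$ fall into $18$ classes. The only $Z_\nu$ that are not single words are $A^3B^3+A^2BAB^2$ and its transpose.

\subsection{Two ways of counting closed walks}\label{section:counting}

In this section, a \emph{closed walk} is a walk of $m$ steps that returns to its starting height. We regard it as an $m$-periodic height function $\varphi$. The words of $S_{m,r}$ correspond to the closed walks up to vertical translation. The \emph{$h$-pattern} of a closed walk is the list of its steps that meet height $h$, together with their positions modulo $m$.

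\begin{lemma}\label{lemma:halves}
There are integers $c_{\mu\nu}$ such that $F=\sum_{\mu,\nu}c_{\mu\nu}\tr(Z_\mu Z_\nu)$.
\end{lemma}
\begin{proof}
Let $\varphi$ be a closed walk. Call $k \in \mathbb{Z}$ a \emph{cut} if $\varphi(k)=\varphi(k+d)$. If $k$ is not a cut, let $s_k$ be the sign of $\varphi(k+d)-\varphi(k)$. If $k$ is a cut, let $s_k=1$ when $k$ is congruent to one of $0,\dots,d-1$ modulo $m$, and let $s_k=-1$ otherwise. Then $s_{k+d}=-s_k$. Hence $\varepsilon_k=s_ks_{k+1}$ is $d$-periodic, and its product over a period is $-1$. Put
\[ y_k=\min\{\varphi(k),\varphi(k+d)\}, \qquad \ell_k=\max\{y_k,y_{k+1}\}, \qquad \Psi(h)=\prod_{k \in \mathbb{Z}/d,\ \ell_k>h}\varepsilon_k. \]
Give $\varphi$ the integer weight $\frac12\bigl(\Psi(\frac12)-\Psi(-\frac12)\bigr)$. We have $\Psi(h)=-1$ for very negative $h$, and $\Psi(h)=1$ for large $h$. So the weights of all the translates of $\varphi$ add up to $1$, and $F$ is the weighted sum of the traces of all closed walks.

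We claim that a walk of non-zero weight has a cut at height $0$. Such a walk has some $k$ with $\varepsilon_k=-1$ and $\ell_k=0$. The difference $\varphi(k+d)-\varphi(k)$ is a multiple of $d$ that changes by $0$ or $\pm d$ as $k$ increases by $1$. Thus $k$ or $k+1$ is a cut. If only one of them is, then the steps starting at $k$ and at $k+d$ have opposite directions, so the larger of $y_k$ and $y_{k+1}$ occurs at the cut. In every case $\ell_k$ is the height of a cut, which proves the claim.

Next, a non-empty $0$-pattern determines the weight. Let $h=\pm\frac12$. The pattern tells us which values $\varphi(k)$ exceed $h$, and it gives the heights at both ends of each step crossing $h$. In particular, it determines the set $\{k:\ell_k>h\}$. If this set is $\mathbb{Z}$, then $\Psi(h)=-1$. Otherwise, each of its maximal intervals $\{k_1,\dots,k_2-1\}$, taken modulo $d$, contributes $s_{k_1}s_{k_2}$ to $\Psi(h)$. Here $y_{k_1}<h<y_{k_1+1}$. Either exactly one of $\varphi(k_1)$ and $\varphi(k_1+d)$ exceeds $h$, or both are ends of steps crossing $h$. In both cases the pattern determines $s_{k_1}$, and the same reasoning applies to $s_{k_2}$.

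Finally, fix a $0$-pattern of non-zero weight. All walks with this pattern share a cut at height $0$, and their two halves range independently over two equivalence classes. So their traces add up to some $\tr(Z_\mu Z_\nu)$.
\end{proof}

\begin{lemma}\label{lemma:median}
There is a finite list $\mathcal{C}$ of closed paths in $\Lambda$, depending only on $(m,r)$, such that for all $A,B$ and $M=M_{A,B}$, the number $F(A,B)$ equals
\begin{equation}\label{equation:median}
m\tr(DD')+\sum_{P \in \mathcal{C}}\chi_{M^+}(P).
\end{equation}
\end{lemma}
\begin{proof}
Let $T(y)$ be the time in one period that a closed walk spends above height $y$. Exactly one translate of each closed walk satisfies $T(0) \geq d>T(1)$, and we call it \emph{centered}. A centered walk crosses height $\frac12$, and its $\frac12$-pattern determines $T(0)$ and $T(1)$. We may therefore sum over the centered walks one pattern at a time. If all passages in a pattern are short, then the pattern contributes $\chi_{M^+}(P)$ for a closed path $P$ in $\Lambda$.

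A long upper passage at $\frac12$ is a translate of a long compound passage. By Lemma~\ref{lemma:span} it spends time at least $d$ above height $1$, so it cannot occur in a centered walk. A long lower passage at $\frac12$ has span at least $d$. If it occurs in a centered walk, then its span is exactly $d$, and the walk is above $0$ for almost all of the remaining time. By Lemma~\ref{lemma:span}, the walk then consists of $d$ steps from $0$ to $0$ staying weakly above $0$, and $d$ steps staying weakly below $0$. Conversely, every such walk is centered and has a long lower passage. Its upper half can start at any of $m$ positions, so these walks contribute $m\tr(DD')$.
\end{proof}

For an arbitrary representation $M$ of $\Gamma$, we define $F(M)$ by~\eqref{equation:median}. It depends only on $\chi_M$.

\subsection{Proof of positivity}\label{section:positivity}

Call a simple representation \emph{null} if all arrows act on it as zero. Call a representation \emph{pure} if it is a direct sum, possibly empty, of simple representations that are not null. Pure representations with the same character are isomorphic: after adding null summands to make their dimension vectors agree, they are semisimple modules with the same trace on the whole path algebra. In particular, a representation with zero character has only null composition factors, so all sufficiently long paths act on it as zero.

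For a representation $X$ of $\Gamma$ or $\Lambda$, let $X^\vee(v)$ be the conjugate dual of $X(v^*)$, and let an arrow $\alpha$ act on $X^\vee$ by the adjoint of $X(\alpha^*)$. Then $\chi_{X^\vee}(P)=\overline{\chi_X(P^*)}$. If $\theta\colon X \to X^\vee$ is an isomorphism, then so is $\zeta\theta+\bar\zeta\theta^\dagger$ for all but finitely many $\zeta$ of modulus $1$. Hence
\begin{equation}\label{equation:selfadjoint}
\text{if $X \cong X^\vee$, then there is a self-adjoint isomorphism $X \to X^\vee$.}
\end{equation}

A representation $M$ of $\Gamma$ is \emph{Hermitian} if $\bigoplus_v M(v)$ carries a non-degenerate Hermitian form with three properties: $M(u)$ is orthogonal to $M(v)$ unless $v=u^*$; each $M(\alpha^*)$ is adjoint to $M(\alpha)$; and the form is positive definite on $V=M(o)$. The form may be indefinite on the sum $M_\inn$ of the inner spaces. It identifies $M^-$ with $(M^+)^\vee$, and it gives $\tr(DD')=\|D\|^2$.

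\begin{lemma}\label{lemma:hermitian}
Let $M$ be a representation of $\Gamma$ with an inner product on $M(o)$. Suppose that $M(P^*)=M(P)^\dagger$ for all $o$-paths, and that $\chi_M(P^*)=\overline{\chi_M(P)}$ for all closed paths. Then there are pure Hermitian representations $M_0$ and $M_1$, of total dimension at most $\dim M$, such that $M_0 \oplus M_1$ has the character of $M$, the space $M_0(o)$ is zero, and no non-zero subrepresentation of $M_1$ vanishes at $o$.
\end{lemma}
\begin{proof}
Discard the null composition factors of $M$. Let $M_0$ be the direct sum of the remaining factors that vanish at $o$, and let $M_1$ be the direct sum of the others. The hypothesis on $\chi_M$ gives $M_0 \cong M_0^\vee$, so $M_0$ is Hermitian by~\eqref{equation:selfadjoint}.

Let $\mathcal{P}$ be the algebra of paths from $o$ to $o$, which is the corner of the path algebra at the idempotent of $o$. By the standard theory of corner algebras, the exact functor $X \mapsto X(o)$ sends simple representations that are non-zero at $o$ to simple $\mathcal{P}$-modules, and it keeps non-isomorphic ones non-isomorphic. The $\mathcal{P}$-module $M(o)$ is semisimple, since the action is closed under adjoints. Thus $M_1(o)$ is isomorphic to a submodule of $M(o)$ and inherits an inner product. This inner product is a self-adjoint $\mathcal{P}$-isomorphism $M_1(o) \to M_1^\vee(o)$. By Schur's lemma it extends uniquely to an isomorphism $M_1 \to M_1^\vee$, which is self-adjoint by uniqueness.
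\end{proof}

Every Hermitian representation satisfies the hypotheses of Lemma~\ref{lemma:hermitian}. For Hermitian $M$, let $K \subseteq V$ be the common kernel of the upper arrows starting at $o$. Let $W \subseteq V$ be the sum of the images of the upper arrows ending at $o$. The space $V$ occurs twice in $M^+$. Replace it by $V/K$ at $a_q$ and by $W$ at $b_p$, and call the result $M^\red$. This is a subquotient of $M^+$ with the same character.

\begin{lemma}\label{lemma:split}
For every Hermitian $M$, there is a Hermitian $N$ such that $N^\red$ is pure, $\chi_{N^+}=\chi_{M^+}$, and $\|D(N)\|^2 \leq \|D(M)\|^2$.
\end{lemma}
\begin{proof}
We use induction on $\dim M$. Both $\chi_{M^+}$ and $\|D(M)\|^2$ depend only on $\chi_M$, and both are additive under direct sums. So it suffices to treat the two summands in Lemma~\ref{lemma:hermitian}. The representation $M_0^\red$ has the same non-zero spaces and maps as $M_0$, so it is pure. We may therefore assume that no non-zero subrepresentation of $M$ vanishes at $o$.

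Let $S$ be a subrepresentation of $M^+$. Put $V_1=S(b_p)$ and $V_2=S(a_q)$, and let $S_\inn \subseteq M_\inn$ be the sum of its other spaces. The lower sum of span $0$ shows that $V_1 \subseteq V_2$. Call $S$ \emph{small} if $S_\inn=0$ and $V_1=0$, which forces $V_2 \subseteq K$. Call $S$ \emph{large} if $S_\inn=M_\inn$ and $V_2=V$, which forces $V_1 \supseteq W$. If every $S$ is small or large, then $M^\red$ is zero or simple. In that case we take $N=M$ if $M^\red$ is simple and not null, and $N=0$ otherwise.

Now suppose that $S$ is neither small nor large. Let $T \subseteq M^-=(M^+)^\vee$ be its annihilator, so that $T \cong (M^+/S)^\vee$. Its inner part $T_\inn$ consists of the vectors of $M_\inn$ orthogonal to $S_\inn$. Since $S$ and $T$ are subrepresentations:
\begin{enumerate}
\item[(i)] upper arrows map $S_\inn \oplus V_2$ into $S_\inn \oplus V_1$;
\item[(ii)] lower sums of span less than $d$ map $S_\inn \oplus V_1$ into $S_\inn \oplus V_2$;
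\item[(iii)] lower arrows map $T_\inn \oplus V_1^\perp$ into $T_\inn \oplus V_2^\perp$;
\item[(iv)] upper sums of span less than $d$ map $T_\inn \oplus V_2^\perp$ into $T_\inn \oplus V_1^\perp$.
\end{enumerate}

We first show that $S_\inn \cap T_\inn=0$. Let $x$ lie in this intersection, at an inner vertex $a_i$. By (i) and (iv), each upper sum from $a_i$ to $o$ of span less than $d$ sends $x$ into $V_1 \cap V_1^\perp=0$. By induction on the span, all arrows from $a_i$ to $o$ kill $x$. An arrow from $a_i$ to an inner vertex therefore acts on $x$ as the corresponding upper sum does, so it sends $x$ into $S_\inn \cap T_\inn$. The same argument, using (ii) and (iii), applies at an inner vertex $b_j$. Thus $S_\inn \cap T_\inn$ is a subrepresentation of $M$ that vanishes at $o$, and so it is zero.

It follows that the form is non-degenerate on each of the subspaces
\[ E_1=S_\inn \oplus V_2 \qquad\text{and}\qquad E_2=T_\inn \oplus V_1^\perp. \]
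Make $E_1$ and $E_2$ into Hermitian representations by compression: restrict each arrow of $M$ and then project orthogonally. Since $S$ is neither large nor small, both have smaller dimension than $M$.

By (i), the subspace $E_1$ is invariant under upper arrows, so its orthogonal complement is invariant under lower arrows. Hence the upper and lower sums of $E_1$ are the compressions of those of $M$. By (ii), $S$ is then a subrepresentation of $E_1^+$. The quotient is supported at the single vertex $b_p$, so $\chi_{E_1^+}=\chi_S$. Symmetrically, (iii) and (iv) show that the upper and lower sums of $E_2$ are compressions of those of $M$, and that $\chi_{E_2^-}=\chi_T$. Taking duals gives $\chi_{E_2^+}=\chi_{M^+/S}$. Therefore
\[ \chi_{E_1^+}+\chi_{E_2^+}=\chi_{M^+}. \]

Finally, $D=D(M)$ maps $V_2$ into $V_1$ by (i). So $D(E_1)$ is the restriction of $D$ to $V_2$. The map $D(E_2)$ is the compression of $D$ to $V_1^\perp$, and it kills $V_2 \cap V_1^\perp$. Hence
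\[ \|D(E_1)\|^2+\|D(E_2)\|^2 \leq \|D|_{V_2}\|^2+\|D|_{V_2^\perp}\|^2=\|D\|^2. \]
Apply the induction hypothesis to $E_1$ and $E_2$, and take the direct sum of the results.
\end{proof}

\begin{lemma}\label{lemma:rebuild}
Suppose $M$ is Hermitian, $M^\red$ is pure, and~\eqref{equation:shift} holds. Then there are self-adjoint operators $A$ and $B$ on $V$ such that $M_{A,B}$ has the character of $M$.
\end{lemma}
\begin{proof}
Put $X=M^\red$. Its dual $X^\vee$ is obtained from $M^-$ by replacing $V$ with $K^\perp$ at $a_1$, and with $V/W^\perp$ at $b_1$. Both $X$ and $X^\vee$ are pure, and they have the same character by~\eqref{equation:shift}. By~\eqref{equation:selfadjoint}, there is a self-adjoint isomorphism $\theta\colon X \to X^\vee$. Define $A$ and $B$ as the composites
\begin{align*}
A &\colon V \longrightarrow V/K \xrightarrow{\ \theta\ } M(a_{q-1}) \xrightarrow{\ \theta\ } \cdots \xrightarrow{\ \theta\ } M(a_1) \xrightarrow{\ \theta\ } K^\perp \subseteq V,\\
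B &\colon V \longrightarrow V/W^\perp \xrightarrow{\theta^{-1}} M(b_1) \xrightarrow{\theta^{-1}} \cdots \xrightarrow{\theta^{-1}} M(b_{p-1}) \xrightarrow{\theta^{-1}} W \subseteq V.
\end{align*}
In each line, the projection is adjoint to the inclusion. Also, the component of $\theta$ at a vertex $v$ of $\Lambda$ is adjoint to its component at $v^*$. So $A$ and $B$ are self-adjoint.

Use these isomorphisms to identify $V/K$ and all inner $M(a_i)$ with $K^\perp=VA$. Likewise, identify $V/W^\perp$ and all inner $M(b_j)$ with $W=VB$. The two projections become $x \mapsto xA$ and $x \mapsto xB$. The map $\theta$ becomes the identity, so $X(\alpha)=X^\vee(\alpha)$ for each arrow $\alpha$ of $\Lambda$.

Let $\alpha$ be a type of short upper passage at $\frac12$, and let $\alpha'$ be its translate at $-\frac12$. By the definitions of $X$ and $X^\vee$:
\begin{itemize}
\item $M(\alpha)=A\,X(\alpha)$ if $\alpha$ starts with $a_q$, and $M(\alpha)=X(\alpha)$ otherwise;
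\item $X^\vee(\alpha)$ is the upper sum attached to $\alpha'$, restricted to $VA$, and followed by $B$ if $\alpha'$ ends with $b_0$.
\end{itemize}
We claim that $M(\alpha)$ is a restriction of $M_{A,B}(\alpha)$, and use induction on the span of $\alpha$. The span of $\alpha'$ is strictly smaller, so the claim holds for all arrows in the upper sum attached to $\alpha'$. The decomposition of compound passages into prime ones then shows that $X^\vee(\alpha)$ acts by the sum of the words of type $\alpha'$, with their first letters deleted. These are also the words of type $\alpha$, so the claim follows. The same induction, with $X$ and $X^\vee$ exchanged, handles the lower arrows.

Thus $M$ is the subrepresentation of $M_{A,B}$ with $V$ at $o$, with $VA$ at the inner $a_i$, and with $VB$ at the inner $b_j$. Every arrow of $M_{A,B}$ has its image in this subrepresentation, so the characters agree.
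\end{proof}

\begin{proposition}\label{proposition:positive}
If $M$ is Hermitian, satisfies~\eqref{equation:shift}, and has non-zero character, then $F(M)>0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lemma:hermitian}, we may assume that $M$ is pure. Take $N$ from Lemma~\ref{lemma:split}. By duality $\chi_{N^-}=\chi_{M^-}$, so $N$ also satisfies~\eqref{equation:shift}. Lemma~\ref{lemma:rebuild}, applied to $N$, gives Hermitian matrices $A$ and $B$. By~\eqref{equation:median} and~\eqref{equation:H},
\[ F(M) \geq F(N)=F(A,B) \geq 0. \]

Suppose that $F(M)=0$. Then $AB=0$ by~\eqref{equation:H}. Every cyclic word described by a closed path contains $AB$, so $\chi_{M^+}=\chi_{N^+}=0$. Now~\eqref{equation:median} gives $D(M)=0$, and hence $D'(M)=0$.

Since $M$ is pure and non-zero, $M^+$ is non-zero at some $b_j$. Since $\chi_{M^+}=0$, all long enough paths act on $M^+$ as zero. So there is a non-zero $x \in M^+(b_j)$, for some $j$, that is killed by all paths of length two in $\Lambda$.

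Let $y$ be the image of $x$ under a lower sum of span $\delta$, where $0<\delta<d$. All upper arrows kill $y$. If $y$ lies at an inner vertex, then $y=0$, because $M$ has no null subrepresentation. If $y \in V$, then $y \in K$. But $y$ also lies in the sum of the images of the lower arrows ending at $o$, which is $K^\perp$, so again $y=0$. By induction on the span, all lower arrows of span less than $d$ kill $x$. A lower arrow of span $d$ does too, since $D'(M)=0$. If $j=p$, the lower sum of span $0$ shows in addition that $x \in K$. In every case $x$ spans a null subrepresentation of $M$, a contradiction.
\end{proof}

\subsection{Proof of relevance to~\eqref{equation:main}}\label{section:relevance}

Let $A$ and $B$ now be $n \times n$ symmetric matrices of variables. Let $R$ be the $\mathbb{Q}$-algebra generated by the entries of $M_{A,B}(P)$ for all $o$-paths $P$, and by the traces of $M_{A,B}(P)$ for all closed paths $P$ of positive length. These generators are homogeneous polynomials of positive degree, so $R=\bigoplus_k R_k$ is graded. The entries of the $Z_\nu$ lie in $R_d$, and $F,U \in R_m$. The real point at which all generators vanish is called the \emph{origin}.

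\begin{proposition}\label{proposition:ring}
The algebra $R$ is finitely generated, and $F$ and $U$ are positive at each of its real points other than the origin.
\end{proposition}
\begin{proof}
Consider the representations of $\Gamma$ of dimension $n$ at every vertex. Let $I$ be the ring of polynomial functions on them, with rational coefficients, that are invariant under change of basis at the inner vertices. Following a device of Crawley-Boevey (see~\cite{CB}), give $o$ dimension $1$, and split the matrices of the arrows at $o$ into rows, columns, or single entries. Simultaneous scalars act trivially, so $I$ is the full ring of invariants of the new quiver. By Theorem~\ref{theorem:LP}, it is generated by the entries of $o$-paths and the traces of closed paths. Hence $R$ is a quotient of $I$.

Since the group is reductive, $I$ is finitely generated, and each homomorphism $I \to \mathbb{C}$ is evaluation at some complex representation. So a real point $\xi$ of $R$ comes from a representation $M$. Its $o$-path matrices and its character are real, and they satisfy every polynomial identity that holds for $M_{A,B}$. Because $*$ reverses words, these identities include $M(P^*)=M(P)^T$ for $o$-paths and $\chi_M(P^*)=\chi_M(P)$ for closed paths. They also include~\eqref{equation:shift}, and Lemma~\ref{lemma:median} gives $\xi(F)=F(M)$.

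If $\chi_M=0$, then $\|M(P)\|^2=\chi_M(PP^*)=0$ for every $o$-path, so $\xi$ is the origin. Otherwise, Lemma~\ref{lemma:hermitian} and Proposition~\ref{proposition:positive} give $\xi(F)>0$. By Lemma~\ref{lemma:halves}, some entry of some $Z_\nu$ is then non-zero at $\xi$, so $\xi(U)>0$.
\end{proof}

Let $H$ be either $F$ or $U$. Put $R'=\bigoplus_k R_{km}$ and
\[ \mathcal{A}_H=\{g/H^k : k \geq 0,\ g \in R_{km}\} \cong R'/(H-1). \]
This algebra is finitely generated. We claim that each of its real points comes from a real point $\xi$ of $R$ with $\xi(H)=1$.

Since $R$ is integral over $R'$, the given point extends to a homomorphism $x\colon R \to \mathbb{C}$. The conjugate $\bar x$ is another extension. After tensoring with $\mathbb{C}$, the ring $R'$ is the ring of invariants of the $m$th roots of unity acting through the grading. So $\overline{x(g)}=\zeta^{\deg g}x(g)$ for some $\zeta$ with $\zeta^m=1$ and all homogeneous $g$. Choose $\eta$ with $\eta^2=\zeta$. Then $\xi(g)=\eta^{\deg g}x(g)$ defines a real point of $R$, with $\xi(H)=\eta^m=\pm1$. Proposition~\ref{proposition:ring} forces $\eta^m=1$, so $\xi$ agrees with $x$ on $R'$. This proves the claim.

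Finitely many homogeneous generators identify the real points of $R$ with a closed subset of Euclidean space. This subset is invariant under the scaling given by the grading. By Proposition~\ref{proposition:ring}, $H$ has a positive minimum on its intersection with the unit sphere, so the part where $H=1$ is compact. By the claim, the real points of $\mathcal{A}_H$ form a compact set, and Theorem~\ref{theorem:S} applies.

First take $H=U$. The element $F/U$ is positive at all real points of $\mathcal{A}_U$. Compactness gives $cU \leq F \leq CU$ wherever $U \neq 0$, and $F$ vanishes wherever $U$ does. By Theorem~\ref{theorem:S}, $F/U$ is a sum of squares in $\mathcal{A}_U$. Clearing denominators shows that $U^kF$ is a sum of squares in $R$ for some $k$, and hence for all larger $k$.

Now take $H=F$. By Lemma~\ref{lemma:halves} and the identity $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$, we can write $F=G_1-G_2$, where $G_1$ and $G_2$ are sums of squares of elements of $R_d$. The elements $y_i=G_i/F$ of $\mathcal{A}_F$ satisfy $y_1=y_2+1$, and $y_2 \geq 0$ at all real points. By the Stone-Weierstrass theorem, we can choose $\kappa \in \mathcal{A}_F$ so close to $1/(y_2+\frac12)$ that
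\[ \sigma_1=1-y_2\kappa \qquad\text{and}\qquad \sigma_2=y_1\kappa-1 \]
are positive at all real points. By Theorem~\ref{theorem:S}, both $F^{2k}\sigma_1$ and $F^{2k}\sigma_2$ are sums of squares in $R$ for all large $k$. Since $y_1\sigma_1+y_2\sigma_2=1$,
\[ F^{2k+1}=G_1\cdot(F^{2k}\sigma_1)+G_2\cdot(F^{2k}\sigma_2). \]
This has the form~\eqref{equation:main}, and the proof of Theorem~\ref{theorem:main} is complete.

\section{Some remarks}\label{section:remarks}

The positive semidefinite problem, for either parity, is a specialization of the symmetric problem in twice the degree.

\begin{proof}[Proof of Corollary~\ref{corollary:psd}]
The case $m=0$ is trivial. For $m \geq 1$, put
\[ A=\begin{pmatrix}0&X&0\\X^T&0&0\\0&0&0\end{pmatrix} \qquad\text{and}\qquad B=\begin{pmatrix}0&0&Y\\0&0&0\\Y^T&0&0\end{pmatrix}. \]
Then $\tr((A+tB)^{2m})=2\tr((XX^T+t^2YY^T)^m)$, so $F_{2m,2r}(A,B)=2F_{m,r}(XX^T,YY^T)$. Apply Theorem~\ref{theorem:main} with the parameters $(2m,2r,3n)$, and recall that positive rationals are sums of rational squares.
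\end{proof}

The certificate~\eqref{equation:main} also exists for complex Hermitian matrices, in the real and imaginary parts of the entries. Indeed, an $n \times n$ Hermitian matrix acts on $\mathbb{R}^{2n}$ as a symmetric matrix, and passing to these matrices doubles $F$.

Clearing denominators in~\eqref{equation:main} writes a positive integer multiple of $F^{2k+1}$ as $z^TQz$, where $z$ is a vector of monomials and $Q$ is a positive semidefinite integer matrix. Integer Gram matrices for $F$ itself, with non-negative entries, were asked for in~\cite{KMZ}. We make no claim about the signs of the entries of our $Q$.

Since $Z_1+\dots+Z_s=S_{m/2,r/2}$, the last part of Theorem~\ref{theorem:main} gives a quantitative form of Statement~\ref{statement:CDTA}. For even $m \geq r$, there is $c'>0$ depending on $(m,r,n)$ such that all $n \times n$ Hermitian matrices satisfy
\[ \tr S_{m,r}(A,B) \geq c'\,\|S_{m/2,r/2}(A,B)\|^2. \]

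Finally, Proposition~\ref{proposition:ring} is stronger than~\eqref{equation:H}, because $R$ has real points that come from no pair of matrices. Take $(m,r)=(8,4)$, $A=\lambda uu^T$, and $B=\lambda vv^T$, where $u$ and $v$ are unit column vectors with $u^Tv=\lambda^{-4}$. As $\lambda \to \infty$, we have $AB \to 0$, while $A^2B^2=uv^T$ has norm $1$. Lemma~\ref{lemma:split} is what accounts for limits of this kind.

\section{Proof of Theorem~\ref{theorem:exponent}}\label{section:exponent}

The hypothesis implies $p,q \geq 1$, so $m \geq 4$. We first treat the exponent $1$, and then all odd exponents.

\subsection{The first power}

Consider the real non-commutative forms of degree $m$ modulo commutators. The classes of sums of Hermitian squares form a closed cone. Indeed, this cone is a linear image of the cone of positive semidefinite Gram matrices. No non-zero Gram matrix maps to zero, since a non-zero non-commutative polynomial cannot vanish on all pairs of symmetric matrices. So there is a linear functional $L$, invariant under rotation of words, with $L(S_{m,r})<0$ and $L(ff^*) \geq 0$ for all forms $f$ of degree $d$.

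Let $\partial_A$ be the symmetric matrix whose $(i,j)$-entry is $\frac12(1+\delta_{ij})$ times differentiation with respect to the $(i,j)$-entry of $A$. Define $\partial_B$ likewise. Then
\[ \Delta=\sum_{|w|=m}L(w)\,\tr w(\partial_A,\partial_B) \]
is a linear functional on commutative forms of degree $m$. Expand each trace as a sum over $m$ indices. A monomial given by a word of $S_{m,r}$ and $m$ distinct indices occurs $2m$ times in $F$. Hence, as $n \to \infty$,
\begin{equation}\label{equation:delta}
\Delta F=2^{1-m}m\,L(S_{m,r})\,n^m+O(n^{m-1}).
\end{equation}

Let $g$ be a commutative form of degree $d$. By the product rule, $\Delta(g^2)$ is a sum over the $d$-element sets $J \subset \mathbb{Z}/m$ of positions whose derivatives act on the first factor. If $J$ is a single arc, then it contributes
\[ \sum_{i,j}L(f_{ij}f_{ij}^*) \geq 0, \qquad\text{where } f_{ij}=\sum_{|u|=d}\bigl(u(\partial_A,\partial_B)_{ij}\,g\bigr)\,u. \]
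Otherwise $J$ consists of $e \geq 2$ arcs. Then $2e$ indices are shared by the two factors, and each factor has $d-e$ indices of its own. By the Cauchy-Schwarz inequality, the contribution is $O(n^{d-2})$ times the sum of the squares of the derivatives of $g$ of order $d$. By the Hermite expansion, this last sum is $O(\mathbb{E}[g^2])$, where the variables are independent standard Gaussians. The implied constants do not depend on $n$ or $g$.

A term of $F$ has non-zero expectation only if each of its variables is repeated, and then it involves at most $d+1$ distinct indices. So $\mathbb{E}[F]=O(n^{d+1})$. If $F$ were a sum of squares, we would obtain $\Delta F \geq -O(n^{m-1})$, which contradicts~\eqref{equation:delta} for large $n$.

\subsection{Higher powers}

Fix a size $n_0$ for which $F$ is not a sum of squares, and fix an odd $k$. The cone of sums of squares of degree at most $km$ is closed. So there is a linear functional $\ell$ on the polynomials of degree at most $km$ that is non-negative on squares and has $\ell(F)<0$. After adding evaluation at zero and rescaling, we may assume $\ell(1)=1$.

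Restrict to block diagonal matrices with $N$ blocks of size $n_0$. Then $F$ becomes a sum $F_1+\dots+F_N$ of copies in disjoint variables. The functional $\ell^{\otimes N}$ is non-negative on squares of polynomials of degree at most $kd$, since a tensor power of a positive semidefinite form is positive semidefinite. However,
\[ \ell^{\otimes N}\bigl((F_1+\dots+F_N)^k\bigr)=N^k\ell(F)^k+O(N^{k-1}), \]
which is negative for large $N$. Thus $F^k$ is not a sum of squares for $n=Nn_0$, nor, by restriction, for any larger $n$. This holds for each odd $k$, which proves Theorem~\ref{theorem:exponent}.

\section{Concluding remarks}

By Theorem~\ref{theorem:main} and Corollary~\ref{corollary:psd}, each case of Statements~\ref{statement:LS} and~\ref{statement:CDTA}, in each fixed size, follows from a single polynomial identity over $\mathbb{Q}$. Our existence proof uses Theorem~\ref{theorem:H}, so it is not an independent proof of Statement~\ref{statement:bmv}. It also gives no explicit bound on the exponent or on the constant $c$. It would be interesting to know whether $c$ can be chosen independently of $n$.

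Theorem~\ref{theorem:exponent} concerns fixed $(m,r)$ and growing $n$. The opposite regime is the one relevant to descent arguments, and our results leave it open:
\begin{question}
For fixed $n$, is $F_{m,r}$ itself a sum of squares whenever $r$ and $m-r$ are even and sufficiently large?
\end{question}

\end{document}
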